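# Identifying NIN-AND Tree Causal Models from the Fewest Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-impeding noisy-AND (NIN-AND) tree encodes the distribution of an effect given $n$ causes with linearly many parameters, once its topology is known. A minimal topology over single-cause events is known to be determined by its $\binom n2$ pairwise causal interactions. We characterize the sets of pairs that already determine it. Their least size is exactly $2n-3+\xi$, where the *excess* $\xi\ge0$ has a closed form. We then settle, up to constant factors, how many correctly answered pairwise questions are needed to elicit an unknown tree of excess at most $s$. The number is $\Theta(n^{3/2}+n^{4/3}s^{1/3})$ for deterministic procedures and $\Theta(n\log n+n\sqrt s)$ for randomized ones, over the whole range of $s$.

## 1 Introduction

A conditional probability table in a Bayesian network grows exponentially with the number $n$ of causes. A NIN-AND tree replaces it by $n$ probabilities and a topology that records which causes reinforce or undermine one another. The topology has to be acquired, typically from an expert.

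Xiang, Li and Zhu [14] proposed asking only how pairs of causes interact. Their main theorem, with an exhaustive computation, shows that the answers identify a minimal tree for $n\le10$. The same holds for every $n$ [15], being equivalent to the uniqueness of the cotree of a cograph [4], and the tree can be extracted efficiently [13]. These guarantees use all $\binom n2$ pairs.

We strengthen the identification theorem in two steps, assuming throughout that answers are correct. First, for every minimal tree, we determine all sets of pairs that identify it and the least size of such a set. For ten causes and two-input gates, that size is 17 of the 45 pairs. Since the right pairs depend on the unknown tree, they must be found during elicitation. We therefore give a deterministic and a randomized procedure. Among trees that a given number of pairs can identify, each is optimal in the worst case up to a constant factor.

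## 2 Background

We adopt the setting of [14], including its default that each root is a single-cause event. A *tree* always means a minimal, root-labeled NIN-AND tree. Only the following structure is needed.

**Def. 1** *A **tree** on a set $U$ of causes is a family of nonempty subsets of $U$, called **nodes**, that includes $U$ and all singletons, and in which any two members are nested or disjoint. A node with two or more causes is a **gate**. Its **inputs** are the maximal nodes properly contained in it. Each gate has type $rif$ (dual, reinforcing) or $udm$ (direct, undermining). A gate that is an input of another gate has the opposite type.*

We call $U$ the *top* gate and write gates as, e.g., $rif(u_1,\dots,u_k)$. The closest common gate $ccg(x,y)$ of distinct causes is the smallest node containing both. Their interaction $pci(x,y)$ is the type of this gate [14, Proposition 5]. Let $Rif(x)$ and $Udm(x)$ be the sets of causes $y\ne x$ with $pci(x,y)=rif$ and $pci(x,y)=udm$, respectively. The two types are symmetric, so we often treat only one.

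Any nested expression of gates becomes a tree, with the same interactions, when one-input gates are suppressed and adjacent gates of equal type are merged. In particular, deleting from a tree $T$ the causes outside a nonempty set $X$ yields a tree $T|X$.

Call a set *$rif$-connected* if its reinforcing pairs form a connected graph on it, and define *$udm$-connected* likewise. The following is standard for cographs [4].

**Proposition 1** *No set of two or more causes is both $rif$-connected and $udm$-connected. The function $pci$ determines the tree.*

Proof: Let $g$ be the smallest node containing the set, say of type $rif$. The set meets two inputs of $g$, and no undermining pair joins different inputs. This proves the first claim.

Every gate is connected in its own type, so $pci$ determines that type. The inputs of a $rif$ gate are its $udm$-connected components, and symmetrically. Hence the tree can be recovered from the top down. $\square$

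Fix a cause $x$, and let $\{x\}=g_0\subset g_1\subset\dots\subset g_h=U$ be the nodes containing it. The causes $y\in g_i\setminus g_{i-1}$ form *level* $i$ relative to $x$, and we write $\ell(y)=i$. The levels are nonempty and lie alternately in $Rif(x)$ and $Udm(x)$. Proposition 2 shows that one question compares two levels of opposite types.

**Proposition 2** *(a) A cause $y$ outside a node $u$ has the same interaction, denoted $pci(y,u)$, with all causes of $u$.*

*(b) For $y\in Udm(x)$ and $b\in Rif(x)$, we have $pci(y,b)=udm$ if $\ell(b)<\ell(y)$, and $pci(y,b)=rif$ if $\ell(b)>\ell(y)$.*

Proof: A node containing $y$ and a cause of $u$ contains all of $u$, which gives (a). For (b), apply (a) to $g_i$, where $i$ is the lower of the two levels. $\square$

## 3 Identifying Sets of Pairs

A set $L$ of pairs *identifies* $T$ if no other tree on the same causes agrees with $T$ on every pair in $L$. We show that this is a local connectivity condition.

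**Def. 2** *The **parts** of a gate are its inputs. The only part of a singleton is itself. Let $k(u)$ be the number of parts of $u$. Distinct inputs $u,v$ of the same gate are **siblings**. For siblings, the bipartite graph $\Gamma_L(u,v)$ joins a part of $u$ to a part of $v$ whenever some pair in $L$ has one cause in each.*

**Theorem 1** *A set $L$ identifies a tree $T$ iff $\Gamma_L(u,v)$ is connected for all siblings $u,v$. Every inclusion-minimal identifying set has exactly*
$$\tau(T)=\sum_{\text{siblings }\{u,v\}}\big(k(u)+k(v)-1\big)$$
*pairs.*

Proof: Suppose all the graphs are connected, and let $T'$ agree with $T$ on $L$. We show, by induction on the size of a gate $g$ of $T$, that the trees agree on all pairs inside $g$.

Let $g$ have type $rif$, and let $u,v$ be two of its inputs. The trees agree inside $u$ and inside $v$. Each part of $u$ or $v$ is a singleton or a $rif$ gate of $T$, so it is $rif$-connected in $T'$. The pairs defining $\Gamma_L(u,v)$ are reinforcing in $T'$. Hence $u\cup v$ is $rif$-connected in $T'$.

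Each of $u$ and $v$ is a singleton or a $udm$ gate of $T$, so it is $udm$-connected in $T'$. One undermining pair between them would make $u\cup v$ $udm$-connected as well, contrary to Proposition 1. This completes the induction, and Proposition 1 gives $T'=T$.

Conversely, suppose $\Gamma_L(u,v)$ is disconnected, where $u,v$ are inputs of a $rif$ gate. Divide its vertices into two nonempty classes with no edge between them, and let $X,Y$ be the unions of the classes. Form $T'$ by replacing the inputs $u,v$ with the single input $udm(T|X,T|Y)$ and simplifying.

Only pairs between $X$ and $Y$ can change their interaction. Such a pair inside $u$ joins different parts of $u$ and was already undermining, and likewise for $v$. Thus the changed pairs are exactly those between $u$ and $v$ that are separated by $X,Y$. None is in $L$. At least one exists, since otherwise $u\cup v$ would lie in one class. Hence $L$ does not identify $T$.

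Finally, each pair of causes lies between exactly one pair of siblings. So an inclusion-minimal identifying set consists of one pair per edge of a spanning tree on the parts of $u$ and $v$, for all siblings $u,v$. $\square$

For example, $rif(udm(c_1,c_2),udm(c_3,c_4))$ is identified by $\{c_1,c_2\}$, $\{c_3,c_4\}$ and any three of the other four pairs.

For a tree on $n\ge2$ causes, define the *excess* $\xi(T)=\tau(T)-(2n-3)$. Put $\eta(T)=\sum_g(k(g)-2)^2$, where $g$ ranges over the gates. Corollary 1 relates these quantities.

**Corollary 1** *Let $K(g)$ be the sum of $k(u)-1$ over the inputs $u$ of $g$. Then*
$$\xi(T)=\sum_g\left[\binom{k(g)-1}{2}+(k(g)-2)K(g)\right]-(k(U)-2).\tag{1}$$
*Moreover, $0\le\xi(T)\le\binom{n-2}2$ and $\eta(T)\le4\xi(T)+1$. If every gate has two inputs, then $\xi(T)=0$.*

Proof: The siblings under a gate $g$ with $k$ inputs contribute
$$\binom k2+(k-1)K(g)=(k-1)+K(g)+\binom{k-1}2+(k-2)K(g)$$
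to $\tau(T)$. Since $\sum_g(k(g)-1)=n-1$ and $\sum_gK(g)=n-k(U)$, equation (1) follows. It vanishes when all gates have two inputs, and in general it gives
$$\xi(T)\ge\binom{k(U)-2}2+\sum_{g\ne U}\binom{k(g)-1}2\ge0.$$
The bound on $\eta$ follows from $(k-2)^2\le4\binom{k-2}2+1$ for the top gate and $(k-2)^2\le2\binom{k-1}2$ for the others. The upper bound on $\xi$ restates $\tau(T)\le\binom n2$. $\square$

## 4 Exposing a Gate

From now on the tree is unknown. A *question* names two causes and receives their interaction. We work with a tree on a set $U$ of $m$ causes.

The basic task is to find $ccg(x,y)$ and its inputs. Membership of a cause in a given input may be witnessed by only one other cause, which is not known in advance. We search for such witnesses with lists that shrink as they are used.

**Def. 3** *A **witness list** is a sequence of causes together with a type and a **domain**, which is a set of causes disjoint from the sequence. A member $w$ **covers** a cause $p$ of the domain if $pci(w,p)$ is the type of the list. The sets covered by the members must be totally ordered by inclusion. The first member is the **head**.*

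**Algorithm 1** *Probe($p$)*

*Input: A cause $p$ in the domain of every current list.*

1. For $i=1,2,\dots$, and for each list with at least $i$ members, ask about $p$ and the $i$th member $w$. If $w$ covers $p$, delete the $i-1$ members before $w$ and return this list.
2. When all lists are exhausted, return nil.

**Proposition 3** *In any sequence of calls, the following hold.*

*(a) Probe($p$) returns nil iff no original member of any current list covers $p$.*

*(b) The head of a list covers every cause for which that list has been returned.*

*(c) With at most $c$ lists, the calls that return a list ask at most $c$ questions per call and per deleted member.*

Proof: Suppose $w$ covers $p$ and becomes the head. Each deleted member misses $p$, so by nestedness it covers a subset of what $w$ covers. This gives (a) and (b). The call asks at most $ci$ questions and deletes $i-1$ members, which gives (c). $\square$

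Algorithm 2 keeps one list for the outside of the gate and one for each input. It is stated for $pci(x,y)=rif$; otherwise exchange the types.

**Algorithm 2** *Expose($x,y$)*

1. Ask about $x$ and $y$ with every other cause. Set $Z=Udm(x)\cap Udm(y)$ and $P=U\setminus Z$. Make $Z$ a list of type $rif$ with domain $P$.
2. While $P\neq\emptyset$, remove a cause $p$ from $P$ and call Probe($p$).
   - If $Z$ is returned, discard $p$.
   - If a list $L_j$ is returned, add $p$ to $B_j$.
   - If nil is returned, take a new index $j$ and ask about $p$ with every cause in $P$. Set $L_j=P\cap Udm(p)$, $B_j=\{p\}\cup L_j$ and $P=P\setminus L_j$. Make $L_j$ a list of type $udm$ whose domain is the present $P$.
3. Return the sets $B_j$.

**Proposition 4** *Expose($x,y$) returns the inputs of $g=ccg(x,y)$ after at most $4k(g)m$ questions.*

Proof: Every cause of $g$ reinforces with $x$ or with $y$. Hence $Z$ consists of the causes $z\notin g$ with $pci(z,g)=udm$.

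By Proposition 2, a member $z\in Z$ covers exactly those $p\in Rif(x)$ with $\ell(p)>\ell(z)$. These sets are nested and disjoint from $g$. If $p\notin g\cup Z$, then $\ell(p)\ge\ell(y)+2$, and a member of level $\ell(y)+1$ covers $p$. So $Z$ is a witness list that covers exactly $U\setminus(g\cup Z)$.

We maintain the following invariant. The sets $B_j$ lie in distinct inputs $u_j$ of $g$. Each $L_j$ is a witness list covering exactly the causes of $u_j$ in its domain. All other inputs are contained in $P$.

A call that returns a list preserves the invariant. Suppose Probe($p$) returns nil. Then $p$ lies in a new input $u\subseteq P\cup\{p\}$. Every cause in $P\setminus u$ reinforces with all of $u$. Thus the new list lies in $u$ and covers nothing outside $u$. Its members are in $Udm(p)$ and its domain is in $Rif(p)$, so Proposition 2(b) gives nestedness.

If $u\ne\{p\}$, then $u$ is a $udm$ gate. Take $w$ in an input of $u$ that does not contain $p$. Then $w$ belongs to the new list. All of $u\cap Rif(p)$ lies in the input of $u$ containing $p$, and so is covered by $w$. The invariant is preserved. At termination, the $B_j$ are therefore the inputs of $g$.

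Let $k=k(g)$. Step 1 asks at most $2m$ questions. There are $k$ nil calls. Each costs at most $m$, including the questions that follow it. List members are never probed, so the other calls cost at most $(k+1)m$ by Proposition 3(c). The total is at most $(2k+3)m\le4km$. $\square$

## 5 Eliciting Trees by Splitting

An exposed gate $g$ divides the problem into *pieces*: the inputs of $g$, and the set obtained from $U$ by replacing $g$ with one of its causes. Every other gate belongs to the tree of exactly one piece and keeps its number of inputs there.

**Algorithm 3** *Elicit($U$)*

1. If $|U|<20$, ask about all pairs and return the tree given by Proposition 1.
2. Select and expose a gate $g$.
3. Apply Elicit to each piece, and assemble the results at $g$.

The output is correct however $g$ is selected. Give a piece with $m$ causes the *weight* $m-1$. The pieces that replace it have total weight $m-k(g)<m-1$. Hence the weights at any recursion depth sum to less than $n$, and step 1 asks at most $10n$ questions overall.

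**Def. 4** *In a tree on $m\ge20$ causes, a gate is **central** if it has at least $m/10$ causes and each of its inputs has at most $9m/10$.*

Splitting at a central gate leaves pieces of weight at most $9m/10\le0.95(m-1)$. The nodes with more than $9m/10$ causes form a chain, and we denote the smallest by $A$. Theorem 2 shows that a random pair is a good enough choice.

**Theorem 2** *Let step 2 of Elicit call Expose on a uniformly random pair. Then every tree $T$ on $n$ causes is identified after an expected $O(n\log n+n\sqrt{\xi(T)})$ questions.*

Proof: The gate $ccg(x,y)$ is central unless $x\notin A$, or $y\notin A$, or $y$ lies in the largest node that contains $x$ and has fewer than $m/10$ causes. Each event has probability below $1/10$. So the gate is central with probability at least $0.7$.

Let $\Phi_i$ be the sum of the squared weights of the pieces split at depth $i$. Then
$$E[\Phi_{i+1}]\le(0.7\cdot0.95+0.3)E[\Phi_i],$$
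so $E[\Phi_i]\le0.965^in^2$. The weights of these pieces sum to at most $\min(n,\Phi_i)$. Therefore the sizes $m_j$ of all split pieces satisfy
$$E\sum_jm_j=O(n\log n),\qquad E\sum_jm_j^2=O(n^2).$$

The exposed gates are distinct. Let $k_j$ be their numbers of inputs. By Proposition 4 and the Cauchy–Schwarz inequality, exposing them costs at most
$$4\sum_jk_jm_j\le8\sum_jm_j+4\Big(\eta(T)\sum_jm_j^2\Big)^{1/2}.$$
Take expectations, and apply Jensen's inequality and Corollary 1. $\square$

## 6 Removing Randomness

We now find a central gate deterministically. Each cause is first compared with a fixed sample of causes. Few samples can be misleading, and we charge unsuccessful attempts to those few.

**Proposition 5** *For every integer $D\ge3$, one can assign to each $y\in U$ a multiset $M(y)$ of $D$ causes with the following property. For every $X\subseteq U$, at most $t=100m/D$ causes $y$ are **atypical for $X$**, meaning that*
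$$\left|\frac{|M(y)\cap X|}{D}-\frac{|X|}{m}\right|\ge\frac1{10}.$$

Proof: For all $m$ and $D\ge3$, there is a $D$-regular bipartite multigraph with $m$ vertices per side whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$ [11]. It can be computed in polynomial time [3]. Identify each side with $U$, and let $M(y)$ be the neighbors of $y$.

The vector $\mathbf 1_X-(|X|/m)\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm at most $m/4$. Its image under the biadjacency matrix thus has squared norm at most $Dm$. Each atypical cause contributes at least $D^2/100$ to this. $\square$

Assume that each $y$ has been asked about with the other causes in $M(y)$. We first search the gates containing a given cause $x$.

**Def. 5** *Relative to $x$, level $i$ is **small** if $|g_i|<m/10$, **large** if $|g_{i-1}|>9m/10$, and **middle** otherwise. The same words apply to the gate $g_i$ and to the causes of level $i$.*

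Small levels come first and large levels last. The first level that is not small is middle. The output of Expose($x,y$) shows which kind of level contains $y$.

Algorithm 4 is stated for $|Rif(x)|\ge|Udm(x)|$; otherwise exchange the types. For $y\in Udm(x)$, put $S(y)=Rif(x)\cap Udm(y)$. By Proposition 2, this is the set of causes in $Rif(x)$ below the level of $y$. Its intersection with $M(y)$ is known without further questions.

**Algorithm 4** *Locate($x,W$)*

*Input: A node $W$ with more than $9m/10$ causes, and a cause $x\in W$ whose interactions are all known.*

1. Put $y\in Udm(x)$ in *High* if $y\notin W$ or $|M(y)\cap S(y)|\ge D/5$. Put the rest of $Udm(x)$ in *Low*.
2. Create a list of type $rif$ from *High* and a list of type $udm$ from *Low*, both with domain $Rif(x)$.
3. Probe each $b\in Rif(x)$ with these two lists. If nil is returned, call Expose($x,b$) and skip the rest of the level of $b$.
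4. Call Expose($x,y$) for the head $y$ of each nonempty list.
5. If a gate from step 3 or 4 is middle, return it.
6. Move the head of the *High* list to *Low* if it is small. Move the head of the *Low* list to *High* if it is large. Go to step 2.

Each call of Expose uses its own lists. We call one execution of steps 2–6 a *pass*. A cause is *misplaced* if it is small and in *High*, or large and in *Low*.

**Proposition 6** *Each pass makes at most three calls of Expose and asks at most $3m$ other questions. It either returns a middle gate or reduces the number of misplaced causes.*

Proof: A member of *High* covers the $rif$ levels above it, and a member of *Low* covers those below it. So both lists are witness lists. Between any two $rif$ levels lies a cause of $Udm(x)$, which covers one of them. Hence at most one $rif$ level is uncovered, and we call it the *gap*. There is at most one nil call, and the counts follow from Proposition 3.

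Suppose no middle gate is returned and step 6 moves nothing. Let $\alpha$ be the level of the *Low* head, or $0$ if there is none. Let $\beta$ be the level of the *High* head, or $h+1$ if there is none. When they exist, the first head is small and the second is large. Thus all middle levels lie strictly between $\alpha$ and $\beta$.

This interval contains a $rif$ level: $\alpha+1$ if *Low* is nonempty, $\beta-1$ if *High* is nonempty, and level 1 if both are empty. Neither head covers a $rif$ level of the interval. By Proposition 3(b), every such level is the gap, say $\gamma$.

If *Low* is nonempty, it follows that $\gamma=\alpha+1$. If *Low* is empty, no $udm$ level lies below the gap, so again $\gamma=1=\alpha+1$. Symmetrically, $\gamma=\beta-1$. The gap is therefore the only level of the interval, and it is middle. Its gate was exposed in step 3, a contradiction.

Hence step 6 moves a misplaced cause, which is then no longer misplaced. $\square$

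A middle gate fails to be central only if an input not containing $x$ has more than $9m/10$ causes. Algorithm 5 then descends into that input and selects a new $x$ by a tournament.

**Algorithm 5** *FindCentral($U,D$)*

1. Ask about each $y$ with the other causes in $M(y)$. Set $sign(y)=rif$ if $|M(y)\cap Rif(y)|>D/2$, and $sign(y)=udm$ otherwise. Set $W=U$.
2. Start a new tournament with any cause of $W$ as champion. While some cause of $W$ has not taken part and has the sign opposite to the champion's, ask about these two. Eliminate the one whose sign equals the answer, and make the other champion.
3. Ask about the final champion $x$ with every other cause. Set $g=$ Locate($x,W$).
4. If $g$ is central, return it. Otherwise, replace $W$ by the input $W'$ of $g$ that has more than $9m/10$ causes, and go to step 2.

Exposed gates are stored. A call of Expose on causes in different inputs of a stored gate returns that gate without questions.

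**Proposition 7** *Let $\eta$ denote $\eta(T|U)$. There is an absolute constant $c$ such that, whenever $D\ge\sqrt m+(m\eta)^{1/3}$, FindCentral returns a central gate after at most $cmD$ questions.*

Proof: Call one execution of steps 2–4 a *round*. In a round that does not return, $g$ is middle, so $x\notin W'$. Hence $A\subseteq W'\subsetneq W$, and the algorithm terminates.

*There are at most $3t+3$ rounds.* If $y\notin A$ is not atypical for $A$, then more than $4/5$ of $M(y)$ lies in $A$. Consequently,
$$sign(y)=pci(y,A).\tag{2}$$
Call a non-final round *clean* if $W\setminus W'$ has no cause atypical for $A$. The sets $W\setminus W'$ of different rounds are disjoint, so at most $t$ non-final rounds are not clean. If no round is clean, the bound follows.

Otherwise, consider the first clean round. When $y\in W\setminus W'$ meets a cause of $W'$ in the tournament, the answer is $pci(y,A)=sign(y)$, so $y$ is eliminated. Thus, once a cause of $W'$ takes part, the champion stays in $W'$. Since $x\notin W'$, none took part. All causes of $W'$ therefore have the sign $\theta$ of $x$.

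The gates $u$ with $A\subsetneq u\subseteq W'$ alternate in type. For each one whose type is not $\theta$, choose a cause of $u$ outside the input containing $A$. These causes are distinct and violate (2), so there are at most $t$ of them. Hence there are at most $2t+1$ gates $u$ in all, and at most $2t+2$ further rounds. The first clean round is among the first $t+1$, which proves the bound.

*The final round starts with at most $2t$ misplaced causes.* Causes outside $W$ are large and in *High*, so they are not misplaced. Let $F$ be the largest node containing $x$ with fewer than $m/10$ causes. Let $G$ be the smallest node containing $x$ with more than $9m/10$ causes.

If $y$ is small and in *High*, then $S(y)\subseteq F$ and $|M(y)\cap F|\ge D/5$. So $y$ is atypical for $F$. If $y$ is large and in *Low*, then $S(y)\supseteq G\cap Rif(x)$. The latter set has more than $(m-1)/2-m/10\ge3m/10$ causes but fewer than $D/5$ members of $M(y)$. So $y$ is atypical for it. Proposition 5 gives the bound.

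*All other rounds together start with at most $t$ misplaced causes.* In such a round, $x$ has the same interaction with all of $W'$, and this must be its majority type. Thus $A\subseteq W'\subseteq Rif(x)$, and every misplaced cause lies in $W\setminus W'$.

Define $F$ and $G$ as above. Since $x\notin A$ and $|F|<|A|$, the nodes $F$ and $A$ are disjoint. A misplaced cause in *High* therefore has at most $4D/5$ sample members in $A$. Since $A\subseteq G\cap Rif(x)$, a misplaced cause in *Low* has fewer than $D/5$. Both are atypical for $A$. Disjointness of the sets $W\setminus W'$ gives the bound.

By Proposition 6, there are at most $6t+3$ passes. So the number $p$ of distinct exposed gates is at most $18t+9$. By the Cauchy–Schwarz inequality, they have at most $2p+\sqrt{p\eta}$ inputs in total. The number of questions is therefore
$$O\Big(m\big(D+t+1+\sqrt{(t+1)\eta}\,\big)\Big).$$
The assumption on $D$ gives $t\le100D$ and $t\eta\le100D^2$. Also $\eta\le m^2$, so $\sqrt\eta\le(m\eta)^{1/3}\le D$. The total is $O(mD)$. $\square$

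Trying increasing values of $D$ removes the need to know $\eta$.

**Theorem 3** *A deterministic polynomial-time procedure identifies every tree $T$ on $n$ causes after $O(n^{3/2}+n^{4/3}\xi(T)^{1/3})$ questions.*

Proof: In step 2 of Elicit, run FindCentral with $D=4,8,16,\dots$, abandoning any run that would exceed $cmD$ questions, until one returns. The value of $\eta$ in a piece is at most $\eta(T)$. By Proposition 7, a piece with $m$ causes costs $O(m^{3/2}+m^{4/3}\eta(T)^{1/3})$.

At depth $i$, the weights sum to at most $n$ and each is at most $0.95^in$. For $\lambda\in\{3/2,4/3\}$, the $\lambda$th powers of all weights thus sum to at most
$$n^\lambda\sum_i0.95^{i(\lambda-1)}=O(n^\lambda).$$
Corollary 1 now gives the bound. Since $D=O(m)$ in every run, all steps take polynomial time. $\square$

## 7 Can Fewer Questions Suffice?

Let $\mathcal T(n,s)$ be the set of trees on $n$ given causes with excess at most $s$, where $0\le s\le\binom{n-2}2$. These are the trees that some $2n-3+s$ pairs identify.

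Let $Det(n,s)$ be the least worst-case number of questions of a deterministic procedure that identifies all of them. Let $Rand(n,s)$ be the least worst-case expected number for a randomized procedure that identifies each with probability at least $2/3$. These procedures may depend on $s$.

Proposition 8 treats the randomized case by counting sequences of answers.

**Proposition 8** *For $n\ge3$, $Rand(n,s)=\Omega(n\log n+n\sqrt s)$.*

Proof: Stop a randomized procedure after $q$ questions, where $q$ is the integer part of six times its worst-case expected cost. It still succeeds with probability at least $1/2$. Hence, for any family in $\mathcal T(n,s)$, some deterministic procedure with at most $q$ questions identifies at least half of the family.

There are $n!$ trees whose gates have two inputs each and form a chain. All have excess $0$. So $2^q\ge n!/2$, and $q=\Omega(n\log n)$.

Put $k=\lfloor\sqrt{s/2}\rfloor\le n/2$. If $k<7$, the first bound suffices. Otherwise, fix $k$ causes as anchors, and $r=\lfloor(n-k)/2\rfloor$ disjoint pairs $(b_j,z_j)$ of other causes. Call the anchors and these pairs *units*.

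Each map $f:\{1,\dots,r\}\to\{1,\dots,k\}$ defines a tree as follows. Start with the anchors as subtrees $u_1,\dots,u_k$. For $j=1,\dots,r$, replace $u_{f(j)}$ by $udm(z_j,rif(b_j,u_{f(j)}))$. Then form $rif(u_1,\dots,u_k)$, and attach any leftover cause by a two-input $udm$ gate on top. The $k^r$ trees are distinct, and (1) bounds their excess by $2k^2\le s$.

In this family, each question either has a fixed answer or is answered by one test of whether two units lie in the same $u_i$. Omit tests whose positive outcome follows by transitivity from earlier ones. Then at most $r$ tests are positive, and their positions determine the run. With $q'=\max(q,r)$, we obtain
$$k^r/2\le\sum_{i\le r}\binom{q'}i\le(3q'/r)^r.$$
Thus $q'\ge rk/6>r$, and $q=q'=\Omega(n\sqrt s)$. $\square$

For deterministic procedures, we use an adversary that builds the tree from the top down. It makes a pair undermining only if that pair has not yet been asked about.

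**Proposition 9** *For $n\ge3$, $Det(n,s)=\Omega(n^{3/2}+n^{4/3}s^{1/3})$.*

Proof: At least one question is needed, so we may assume $n\ge40000$. Put
$$a=\max\left\{1,\left\lfloor\Big(\frac{s^2}{400n}\Big)^{1/3}\right\rfloor\right\},\qquad D=\left\lfloor\frac{\sqrt{an}}{200}\right\rfloor,\qquad\rho=\lceil D/a\rceil+1.$$
Then $a\le n$, $D\ge1$ and $D\ge\sqrt{an}/400$. We answer any $q\le nD/200$ questions so that two trees of $\mathcal T(n,s)$ remain consistent. This proves the proposition.

*The state.* The adversary keeps a partial tree with one open position, reserved for a $rif$ gate on the *pool* $P$ of unplaced causes. Initially the pool contains all causes. An *extension* fills the position with
$$rif\big(u_1,\dots,u_j,\ udm(z,\ \text{new open position})\big),\qquad1\le j\le a.$$
Here $z$ is a cause, and each $u_i$ is a cause or a tree of two-input gates with a $udm$ gate on top. We call the displayed $rif$ gate a *spine gate*.

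The partial tree fixes the answer to any question involving a placed cause. A question on two pool causes is answered $rif$ and recorded as an edge. Let $N(\cdot)$ denote neighbors in this graph. A cause is *heavy* if its degree is at least $D$. Its *load* is the larger of $D$ and its degree, and the load of a set is the sum over its members. There is also a *reserve* $R\subseteq P$, which is empty until questioning ends.

*The operation Evict($X$).* Its argument is a nonempty set $X\subseteq P\setminus R$ of load at most $3D^2$ that contains all heavy pool causes.

1. Choose $z\in P$ outside $X\cup R\cup N(R)$. Put $Y=X\cup(N(z)\cap P)$. The load of $Y$ is at most $4D^2\le an/16$.
2. Starting from the singletons of $Y$, merge two groups of load at most $n/16$ as long as possible. At most one group of such load remains, so there are at most $a$ groups. Each is a singleton or has load at most $n/8$.
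3. For each group $\{y_1,\dots,y_j\}$, choose unused *helpers* $w_2,\dots,w_j$ in $P\setminus(Y\cup\{z\}\cup R)$ with no edges to the group or to each other. Start with $u=y_1$, and replace $u$ by $udm(w_i,rif(y_i,u))$ for $i=2,\dots,j$.
4. Make an extension with these subtrees and $z$.

A pair that becomes undermining either contains a helper and lies within one subtree, or joins $z$ to the remaining pool. No such pair is an edge. Hence earlier answers stay valid. The call leaves $R$ in the pool and places at most $2|Y|\le8D$ causes.

*The schedule.* Whenever the heavy pool causes reach total load $D^2$, evict them. One question adds at most $2D$ to this total, so it is at most $3D^2$. The degrees sum to at most $2q$, so there are at most $2q/D^2$ such calls.

When questioning ends, evict the remaining heavy causes, if any. Then greedily choose a reserve $R$ of $\rho$ pairwise nonadjacent pool causes. Evict the causes of $N(R)\cap P$, up to $D$ at a time, in at most $\rho$ further calls.

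*All choices are possible.* At every stage, counting the current call, the number of placed causes is at most
$$8D\left(\frac{2q}{D^2}+1+\rho\right)\le\frac{16q}D+\frac{8D^2}a+24D<\frac n4.$$
Also $|R\cup N(R)|\le\rho D\le n/8$. So $R$ and $z$ can be chosen. A group that needs helpers has at most $n/8$ neighbors and at most $n/(8D)$ members. Its helpers are not heavy, so they too have at most $n/8$ neighbors in total. Thus at most $5n/8$ causes are excluded when a helper is chosen.

*Two completions.* Now $R=\{r_1,\dots,r_\rho\}$ has no edges to pool causes, and all pool degrees are below $D$. Partition $P\setminus R$ greedily into at most $D\le a\rho$ independent sets. Split sets if necessary to obtain at least $\rho$ of them, which is possible since $|P\setminus R|\ge n/2$. Make each set of two or more causes into a tree of two-input gates with $udm$ on top.

Distribute these subtrees among $\rho$ further spine gates, giving each between $1$ and $a$. The first $\rho-1$ gates are extensions with $z=r_1,\dots,r_{\rho-1}$. The last takes $r_\rho$ itself as its additional input. The resulting tree agrees with all answers.

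Exchanging $r_1$ and $r_2$ gives another such tree. The two differ: a cause in a subtree assigned to the second of these gates undermines $r_1$ before the exchange and reinforces it afterwards.

*The excess.* If $a=1$, every gate has two inputs and the excess is $0$. Otherwise, only spine gates contribute to the sum in (1). Each has $K(g)\le k(g)\le a+1$ and contributes at most $2a^2$. Their number is at most
$$\frac{2q}{D^2}+1+2\rho\le\frac n{100D}+\frac{2D}a+5\le10\sqrt{n/a}.$$
The excess is thus at most $20\sqrt n\,a^{3/2}\le s$. $\square$

Theorems 2 and 3, with Propositions 8 and 9, give the cost of identification.

**Theorem 4** *For all integers $n\ge3$ and $0\le s\le\binom{n-2}2$,*
$$Det(n,s)=\Theta\big(n^{3/2}+n^{4/3}s^{1/3}\big),\qquad Rand(n,s)=\Theta\big(n\log n+n\sqrt s\big),$$
*with absolute constants. The upper bounds are attained by polynomial-time procedures that do not know $s$ and, given correct answers, never return a wrong tree.*

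## 8 Remarks

The identification theorem of [14] and its extension to all $n$ [4, 15] say that the complete set of pairwise interactions is sufficient. Theorem 1 gives a necessary and sufficient condition on any set of pairs. Theorem 4 gives the cost of finding enough pairs when the tree is unknown. Since $\tau(T)\ge\max(n,\xi(T))$ for $n\ge3$, the two procedures come within factors $O(n^{2/3})$ and $O(n^{1/2})$ of $\tau(T)$ on every tree. The case $s=n$ shows that neither exponent can be lowered.

Theorem 1 is exact for every $n$. The constants in Theorem 4 have not been optimized, and Elicit as written saves nothing below 20 causes. Erroneous answers and multi-cause root events are not treated.

Identifying sets are teaching sets in the sense of Goldman and Kearns [5]. Whether a partial pattern has any completion is the cograph sandwich problem, solved in [6]. Closest in spirit to Theorem 1 is the work of Huber and Popescu [7], who use graphs on the children of each node to decide which pairs determine a rooted phylogeny. Their pairs carry numerical distances, whereas ours carry one bit.

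For trees whose internal nodes can themselves be queried, Jagadish and Sen [8] gave a deterministic $O(dn^{3/2}\log n)$ algorithm for degree $d$. Afshar and Goodrich [1] obtained $O(n^{3/2}\sqrt{\log n})$ for fixed degree, and Roychoudhury and Yadav [12] gave a randomized $O(dn\log n)$ algorithm. Recursion on balanced separators and estimation of subtree sizes by sampling come from this literature. Gates of a NIN-AND tree cannot be named in a question, which is why Expose and Locate are needed.

Expanders were used for deterministic pivot selection in the nuts-and-bolts problem [2]. The comparison in Proposition 2(b) has the half-graph form that Mande, Sanyal and Zamaraev [10] relate to that problem. The second part of Proposition 8 is a version of the known $\Omega(nk)$ bound for learning a partition into $k$ classes; see [9] and its references.
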